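\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bI}{\bar{I}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\thesection}{\arabic{section}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{\LARGE \bf A Short Proof of the Hardness of Verifying Resilience\\ of Closed-Loop Structured Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the problem of deciding whether the failure of at most $\gamma$ feedback links can create a structurally fixed mode in a closed-loop structured system, where $\gamma$ is part of the input. Gundeti, Moothedath and Chaporkar showed that the problem is NP-complete, even for irreducible systems, by appealing to the hardness of blocking bipartite matchings. We give a short proof that starts from the clique problem and otherwise uses only Hall's theorem and the classical graph criterion for structurally fixed modes. It builds the state digraph from a known incidence graph, so that a matching becomes a family of cycles of length two. The systems obtained have a symmetric irreducible state pattern and diagonal input, output and feedback patterns. The same reduction shows W[1]-hardness in the parameter $\gamma$.
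\end{abstract}

\begin{IEEEkeywords}
Structured systems, structurally fixed modes, feedback link failures, decentralized control, NP-completeness
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
In a large networked system, measurements reach the actuators over a prescribed set of feedback links. Dynamic feedback over these links can place the closed-loop poles arbitrarily exactly when there are no fixed modes \cite{WanDav:73}. If only the zero patterns of the system matrices are known, the corresponding obstruction is a \emph{structurally fixed mode} (SFM), and it can be detected by a graph criterion in polynomial time \cite{PicSezSil:84}.

Since links can break or be attacked, Gundeti, Moothedath and Chaporkar \cite{GunMooCha:17} asked how hard it is to verify that no set of at most $\gamma$ link failures creates an SFM. Their main theorem on this question is that detecting such a set is NP-complete, even when the state digraph is irreducible \cite[Theorem~4.4 and Corollary~4.5]{GunMooCha:17}. That proof rests on two reductions. The first, quoted from \cite{Zen:09}, shows that it is hard to decrease the matching number of a bipartite graph by deleting few edges (the \emph{blocker problem}). The second encodes a blocker instance in the feedback matrix, and is analyzed through perfect matchings of an auxiliary bipartite graph.

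We replace both by one reduction, in which the whole instance is encoded in the state matrix and every state has its own feedback loop. Our contributions are the following.
\begin{itemize}
\item We prove the NP-completeness theorem directly from the clique problem, using no hardness result about matchings. It holds even if the state pattern is symmetric and irreducible and the input, output and feedback patterns are diagonal (Theorem~\ref{th:main}).
\item We deduce that, for the same class of systems, the problem is W[1]-hard in $\gamma$ (Corollary~\ref{cor:W1}).
\item The theorem in \cite{GunMooCha:17} also asserts that the construction given there preserves blockers. Our proof does not need this assertion, but we prove it too, in a few lines (Proposition~\ref{prop:blocker}).
\end{itemize}
The feedback design problem, also studied in \cite{GunMooCha:17}, is not considered here.

Section~\ref{sec:prob} states the problem and Section~\ref{sec:prelim} recalls the two classical tools. The proofs are in Section~\ref{sec:NP}, and Section~\ref{sec:conclu} concludes.

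\subsection{Related Work}
The blocker problem was shown to be NP-complete by Zenklusen et al.\ \cite{Zen:09}, who also start from the clique problem. Lacroix et al.\ \cite{Lac:12} treat bipartite graphs that have a perfect matching.

The combinatorial gadget used below is the edge--vertex incidence graph with $\binom{k}{2}-k-1$ extra vertices joined to all edges. Neither this gadget nor the count in Eq.~\eqref{eq:count} is new. They appear in McCormick's thesis \cite{McC:83}, in a proof usually credited to Stockmeyer that finding a smallest dependent set of columns of a structured matrix is NP-hard. Gaspers et al.\ \cite[Lemma~2]{Gas:12} use them to show that finding a small set violating Hall's condition is W[1]-hard.

In structural control, Zhang and Zhou \cite{ZhaZho:18} use the gadget for minimum cost actuator removal. The closest work is that of Zhang, Xia and Liu \cite[Theorem~4]{ZhaXiaLiu:18} on sensor removal. They take the gadget as the output matrix, quote its properties from \cite{McC:83}, and remove all but $\binom{k}{2}$ sensors. These two papers concern controllability and observability of open-loop systems. What we add is the observation that the gadget, placed symmetrically in the state matrix, settles the closed-loop problem at once.

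\section{Problem Formulation}\label{sec:prob}
A \emph{structured system} consists of patterns $\bA\in\{0,\star\}^{n\times n}$, $\bB\in\{0,\star\}^{n\times m}$ and $\bC\in\{0,\star\}^{p\times n}$. For a pattern $\bar M$, let $[\bar M]$ be the set of real matrices that vanish wherever $\bar M$ is $0$. The structured system stands for all systems $\dot x=Ax+Bu$, $y=Cx$ with $A\in[\bA]$, $B\in[\bB]$ and $C\in[\bC]$. In a feedback pattern $\bK\in\{0,\star\}^{m\times p}$, an entry $\bK_{ij}=\star$ is a \emph{feedback link} from output $j$ to input $i$. The \emph{failure} of a link replaces its entry by $0$.

\begin{definition}
The closed-loop structured system $(\bA,\bB,\bC,\bK)$ has \emph{no SFMs} if, for some $A\in[\bA]$, $B\in[\bB]$ and $C\in[\bC]$, the matrices $A+BKC$ with $K\in[\bK]$ have no eigenvalue in common.
\end{definition}

\begin{problem}[Feedback resilience verification \cite{GunMooCha:17}]\label{prob:verif}
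Given $(\bA,\bB,\bC,\bK)$ with no SFMs and a positive integer $\gamma$, decide whether there is a set of at most $\gamma$ feedback links whose failure creates an SFM.
\end{problem}

The system is \emph{resilient} if the answer is no. We pose the question in its existential form because this is the form to which the NP-completeness proved in \cite{GunMooCha:17} applies. Equivalently, recognizing resilient systems is coNP-complete.

\section{Notations, Preliminaries and Existing Results}\label{sec:prelim}
The \emph{state digraph} $\D(\bA)$ has node set $X=\{x_1,\dots,x_n\}$ and an arc $x_j\to x_i$ whenever $\bA_{ij}=\star$. We call $\bA$ \emph{irreducible} if $\D(\bA)$ is strongly connected. The \emph{closed-loop digraph} has in addition input nodes $u_1,\dots,u_m$, output nodes $y_1,\dots,y_p$, and arcs $u_j\to x_i$, $x_j\to y_i$ and $y_j\to u_i$ for the $\star$ entries $\bB_{ij}$, $\bC_{ij}$ and $\bK_{ij}$, respectively. Cycles are directed, self-loops count as cycles, and \emph{disjoint} means node-disjoint. We write $\Gamma(S)$ for the set of out-neighbors of a node set $S$, and $\bI$ for the $n\times n$ pattern with $\star$ exactly on the diagonal.

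\begin{proposition}[{\cite[Theorem~4]{PicSezSil:84}}]\label{prop:SFM}
The system $(\bA,\bB,\bC,\bK)$ has no SFMs if and only if, in its closed-loop digraph,
\begin{itemize}
\item[a)] the strongly connected component of every state contains a feedback link, and
\item[b)] some family of disjoint cycles covers all states.
\end{itemize}
\end{proposition}

Both conditions can be tested in polynomial time. For a), compute the strongly connected components. For b), add a self-loop at every input and output. Then b) says that all nodes can be assigned distinct out-neighbors. Such an assignment is a perfect matching between two copies of the node set, in what \cite{GunMooCha:17} calls the \emph{closed-loop system bipartite graph}.

\begin{proposition}[Hall \cite{Hal:35}]\label{prop:Hall}
The nodes of a set $T$ in a finite digraph can be assigned distinct out-neighbors if and only if $|\Gamma(S)|\geqslant|S|$ for every $S\subseteq T$.
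\end{proposition}

\section{Complexity Results}\label{sec:NP}

\subsection{Complexity of the Verification Problem}\label{subsec:main}
We reduce from the following NP-complete problem \cite{Kar:72}.

\begin{problem}[Clique]\label{prob:clique}
Given a simple undirected graph $G=(V,E)$ and an integer $k$, decide whether $G$ has a $k$-clique, that is, $k$ pairwise adjacent vertices.
\end{problem}

We may assume that $k\geqslant4$ and $|E|\geqslant\binom{k}{2}$, as all other instances can be decided in polynomial time. Algorithm~\ref{alg:red} gives the reduction.

\begin{algorithm}[h]
\caption{Reduction of the clique problem to Problem~\ref{prob:verif}}\label{alg:red}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $G=(V,E)$ and $k\geqslant4$ with $|E|\geqslant\binom{k}{2}$
\Statex \textbf{Output:} $(\bA,\bB,\bC,\bK)$ and $\gamma$
\State Set $\gamma\leftarrow\binom{k}{2}$ and take a set $Z$ of $\gamma-k-1$ new elements
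\State Set $W\leftarrow V\cup Z$ and take $X\leftarrow E\cup W$ as the set of states
\State In $\D(\bA)$, include all arcs within $W$, self-loops included\label{step:W}
\State Join each $e\in E$, in both directions, to its two endpoints and to every element of $Z$\label{step:E}
\State Set $\bB,\bC,\bK\leftarrow\bI$
\end{algorithmic}
\end{algorithm}

The number of states satisfies $\gamma<n\leqslant|V|+2|E|$, so the construction takes polynomial time. By Steps~\ref{step:W} and~\ref{step:E}, $\bA$ is symmetric and irreducible. If a nonempty set $S\subseteq E$ has $t$ distinct endpoints, then in $\D(\bA)$
\begin{equation}\label{eq:nbr}
|\Gamma(S)|=t+\gamma-k-1.
\end{equation}

Each state $x$ has its own input $u_x$, output $y_x$ and feedback link $y_x\to u_x$. We therefore describe a failure by the set $F\subseteq X$ of states that lose their link.

\begin{lemma}\label{lem:cover}
Let $\bA$ be irreducible and $\bB=\bC=\bK=\bI$. After a failure $F\neq X$, the system has no SFMs if and only if $F$ is covered by disjoint cycles of $\D(\bA)$.
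\end{lemma}

\begin{proof}
The cycles of the closed-loop digraph are those of $\D(\bA)$ and the triangles $x\to y_x\to u_x\to x$ with $x\notin F$. At least one triangle is present and $\D(\bA)$ is strongly connected, so condition~a) of Proposition~\ref{prop:SFM} holds. No triangle meets $F$, so condition~b) requires disjoint cycles of $\D(\bA)$ that cover $F$. Conversely, given such cycles, cover each remaining state by its own triangle.
\end{proof}

Taking $F=\emptyset$ shows that the constructed system has no SFMs, so it is an instance of Problem~\ref{prob:verif}. As $\gamma<n$, the lemma applies to every failure of at most $\gamma$ links.

\begin{theorem}\label{th:main}
In the system constructed by Algorithm~\ref{alg:red}, the failure of some set of at most $\gamma$ feedback links creates an SFM if and only if $G$ has a $k$-clique. Moreover, Problem~\ref{prob:verif} is NP-complete, and it remains so when $\bA$ is symmetric and irreducible and $\bB=\bC=\bK=\bI$.
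\end{theorem}

\begin{proof}
\textbf{If part:} Let $F$ consist of the $\gamma$ edges of a $k$-clique. By Eq.~\eqref{eq:nbr}, these $\gamma$ states have only $\gamma-1$ out-neighbors in $\D(\bA)$. Distinct nodes in a family of disjoint cycles have distinct successors, so no such family in $\D(\bA)$ covers $F$. By Lemma~\ref{lem:cover}, the failure $F$ creates an SFM.

\noindent\textbf{Only-if part:} Suppose that a failure $F$ with $|F|\leqslant\gamma$ creates an SFM. If the states $e\in F\cap E$ could be assigned distinct out-neighbors $w_e\in W$, then the cycles $e\to w_e\to e$ and the self-loops at the unused nodes of $W$ would be disjoint and cover $F$, contradicting Lemma~\ref{lem:cover}. Hence, by Proposition~\ref{prop:Hall}, some nonempty $S\subseteq F\cap E$ has $|\Gamma(S)|<|S|$. Let $t\geqslant2$ be its number of distinct endpoints. By Eq.~\eqref{eq:nbr},
\begin{equation}\label{eq:count}
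t+\binom{k}{2}-k\;\leqslant\;|S|\;\leqslant\;\min\left\{\binom{k}{2},\binom{t}{2}\right\}.
\end{equation}
The first term of the minimum gives $t\leqslant k$. The second gives $t\geqslant k$, because $\binom{j}{2}-j$ is strictly increasing for $j\geqslant2$. Thus $S$ consists of $\binom{k}{2}$ edges on $k$ vertices, which form a $k$-clique.

This proves NP-hardness for the stated class. For arbitrary systems, Problem~\ref{prob:verif} is in NP: the failed links are a certificate, checked by Proposition~\ref{prop:SFM}.
\end{proof}

For irreducible systems with $m,p=O(n)$, an algorithm with running time $O(2^{\gamma-1}n^{\gamma+2.5})$ is given in \cite{GunMooCha:17}. The reduction limits how far this can be improved.

\begin{cor}\label{cor:W1}
Problem~\ref{prob:verif} is W[1]-hard with parameter $\gamma$, even when $\bA$ is symmetric and irreducible and $\bB=\bC=\bK=\bI$. Hence, unless $\mathrm{FPT}=\mathrm{W[1]}$, it cannot be solved on this class in time $f(\gamma)\,n^{O(1)}$ for any computable $f$.
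\end{cor}

\begin{proof}
The clique problem is W[1]-hard with parameter $k$ \cite{DowFel:95}, and in Algorithm~\ref{alg:red} the value $\gamma$ depends only on $k$.
\end{proof}

\subsection{Relation to the Blocker Problem}
The proof of NP-completeness is now complete. We turn to the auxiliary assertion of \cite[Theorem~4.4]{GunMooCha:17}, which concerns the following construction from that paper.

Let $H$ be a bipartite graph with sides of sizes $r\leqslant s$. Take $r$ outputs and $s$ inputs, and let the feedback links be the edges of $H$. The states are $x_1$, $x_2$, a set $P$ of size $s-r$ and a set $Q$ of size $r$. The state $x_2$ is joined in both directions to every state, including itself. The remaining arcs are all those from $P\cup Q$ to $P$, from $P\cup Q$ to the outputs, and from the inputs to $Q$.

\begin{proposition}\label{prop:blocker}
Let $T$ be any set of edges of $H$. After the failure of the links in $T$, the closed-loop system bipartite graph of this system has a perfect matching if and only if $H-T$ has a matching of size $r$.
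\end{proposition}

\begin{proof}
By Section~\ref{sec:prelim}, such a perfect matching exists exactly when disjoint cycles cover all states.

\noindent\textbf{If part:} Give each $x\in Q$ its own link $y\to u$ of the matching, and cover $x$ by the triangle $x\to y\to u\to x$. Add the self-loops on $P$ and the cycle $x_1\to x_2\to x_1$.

\noindent\textbf{Only-if part:} The only cycle through $x_1$ is $x_1\to x_2\to x_1$. In a cover, each of the $r$ states of $Q$ is therefore preceded by an input, which is in turn preceded by an output. This gives $r$ disjoint surviving links.
\end{proof}

In particular, if $H$ has a matching of size $r$, then its blockers are exactly the sets of feedback links that block the closed-loop system bipartite graph. This gives the assertion in \cite{GunMooCha:17} for every size $\gamma$.

\section{Conclusion}\label{sec:conclu}
We gave a direct proof that detecting at most $\gamma$ feedback link failures that create an SFM is NP-complete (Theorem~\ref{th:main}) and W[1]-hard in $\gamma$ (Corollary~\ref{cor:W1}). In an irreducible system with one local feedback loop per state, the states that lose their loops must be covered by disjoint cycles of the plant. For the plant constructed here, a clique is the only obstruction of size at most $\gamma$. Verification is thus already hard for fully decentralized control of plants with a symmetric irreducible pattern.

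\end{document}
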